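# The Value of Closed-Loop Communication with Partially Nested Information Structures: A Sharp Bound for Common-Information Scheduling in LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much a finite-horizon linear-quadratic-Gaussian (LQG) team can gain by scheduling its broadcasts from the common information instead of fixing them in advance. The baseline information structure is any partially nested one with perfect recall, and a broadcast carries a measurement with the effect of past controls removed. Let $\rho<1$ bound the conditional canonical correlation between what the agents know when they act and what the scheduler can learn later, before their information is fully disclosed. We prove that the best open-loop schedule with linear control costs at most

$$\Gamma(\rho)=\max_{q=1,2,\dots} q\,\rho^{2(q-1)}$$

times the closed-loop optimum, and that no smaller constant is valid. Closed-loop scheduling is therefore worthless if $\rho\le1/\sqrt2$, and can be strictly better for every larger $\rho$. Any gain requires nonlinear control. There is no gain under the assumptions of You and Zhang or under one-step delayed sharing, whereas the gain can be arbitrarily large under any longer delay. Finally, we drop the condition on $\rho$ when the team may broadcast $k$ current scalar measurements per step, with independent noises and signal dimension $d$. For $k>d$, an open-loop linear strategy within a factor $(k+1)/(k-d)$ of the closed-loop optimum is computable in polynomial time, to any additive accuracy. No factor below $k/(k-d+1)$ is valid, and no finite factor is valid for $k<d$.

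## I. Introduction

Choosing what to measure or transmit together with how to control is a classical problem. For a single LQG controller, Meier, Peschon and Dressler [5] showed that the measurement schedule can be fixed offline without loss. A parallel result holds for linear problems with Gaussian priors in information-based complexity [6]. Co-design methods such as [7], [8] optimize over fixed sensor sets or architectures. For teams, [2], [3] treat communication as an online decision under the common-information framework of [4].

You and Zhang [1] formulated the linear-quadratic version, called joint communication-control strategy optimization (JCCO). They gave conditions under which a partially nested (PN) baseline stays PN under additional sharing, solved each open-loop schedule by Riccati equations, and minimized over the schedules. For closed-loop schedules based on common information, they derived a dynamic program over conditional means and past communication actions, assuming that its minima are attained.

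This leaves open what closed-loop communication is worth. The known theory suggests that it is worth nothing. Gaussian error covariances do not depend on the data, and for each fixed schedule linear control is optimal [9], [10].

We show that this reasoning holds up to a sharp threshold and fails beyond it. An agent may use a nonlinear law whose local slope depends on her private observation. A later scheduler who sees a correlated public signal can predict that slope and choose the broadcast suited to it. For a Hermite polynomial of degree $q$, the mean squared slope is $q$ times the variance, and a fraction $\rho^{2(q-1)}$ of it is predictable from a signal with correlation $\rho$. We prove that this effect gives the largest possible gain.

Unlike Witsenhausen's counterexample [11], the effect involves no signaling through the plant. In our examples, no measurement depends on any control.

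**Contributions.** All results concern the model of §II: a PN baseline, control-free broadcasts, and scheduling from common information.

(i) We construct two-step problems in which closed-loop scheduling beats every open-loop strategy by a factor arbitrarily close to $\Gamma(\rho)$.

(ii) We prove the matching upper bound for every horizon, number of agents and communication cost.

(iii) We deduce that, under the assumptions of [1], the open-loop solution of [1] is also optimal among closed-loop strategies. Its closed-loop dynamic program and attainment assumption are then unnecessary.

(iv) Under a bandwidth constraint on current scalar measurements with independent noises, we give nearly matching bounds that do not involve $\rho$. When the bandwidth exceeds the signal dimension, this yields a polynomial-time approximation of the closed-loop optimum.

## II. Preliminaries

**Notation.** We write $[a]=\{1,\dots,a\}$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. For jointly Gaussian vectors, $\operatorname{corr}(V,V'\mid V'')$ is the largest correlation coefficient between a linear functional of $V$ and one of $V'$, given $V''$. It is nonrandom, and is set to $0$ if $V''$ determines $V$ or $V'$.

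### II.1 Problem formulation

There are $n\ge2$ agents and $H$ timesteps. As in [1],

$$X_{h+1}=A_hX_h+\sum_{i=1}^nB_{i,h}U_{i,h}+W_{0,h},\qquad Y_{i,h}=E_{i,h}X_h+W_{i,h}.$$

The initial state and the noises are independent centered Gaussian vectors, possibly singular.

Each $Y_{i,h}$ is divided into subvectors called *measurements*. We index all measurements by $j$, and write $t(j)$ for the step at which $Y_j$ is taken and $w_j$ for its sensor noise. The *control-free measurement* $\hat Y_j$ is the value that $Y_j$ would take if all controls were zero. A set used as a subscript denotes stacking.

Under the *baseline sharing*, agent $i$ knows $Y_{I_{i,h}}$ at step $h$. The set $I_{i,h}\subseteq\{j:t(j)\le h\}$ contains her own measurements and is nondecreasing in $h$. Put

$$C_h=\bigcap_iI_{i,h},\qquad I_h=\bigcup_iI_{i,h}.$$

For the *additional sharing*, a set $N_h\subseteq I_h$ of eligible measurements is given. Before the controls of step $h$ are chosen, a set $S_h\subseteq N_h$ is selected and $\hat Y_{S_h}$ is broadcast to all agents. We call $S=S_{1:H}$ the *schedule* and write $S_{\le h}=S_1\cup\dots\cup S_h$.

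### II.2 Objective and strategies

The total cost is

$$J=\mathbb E\Big[\sum_{h=1}^{H+1}X_h^\top Q_h^1X_h+\sum_{h=1}^HU_h^\top Q_h^2U_h+\mathcal K(S)\Big],\qquad Q_h^1,Q_h^2\succeq0 .$$

The communication cost $\mathcal K$ takes values in $[0,\infty]$ and is finite for some schedule. It can thus express both prices and hard constraints.

A *closed-loop strategy* consists of measurable rules that choose

- $S_h$ from $(Y_{C_h},\,S_{1:h-1},\,\hat Y_{S_{\le h-1}})$, and
- a square-integrable $U_{i,h}$ from $(Y_{I_{i,h}},\,S_{1:h},\,\hat Y_{S_{\le h}})$.

The strategy is *open-loop* if $S$ is constant. The infimal costs over the two classes satisfy $J^{\rm cl}\le J^{\rm ol}$.

### II.3 Information structures

The following assumption is in force throughout.

**Assumption 1 (PN baseline).** If $U_{l,t}$ enters $Y_j$ with a nonzero coefficient and $j\in I_{i,h}$, then $I_{l,t}\subseteq I_{i,h}$.

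The static reduction of Ho and Chu [10] carries over to closed-loop schedules. All proofs are in the appendices.

**Lemma 1.** *Replacing $Y$ by $\hat Y$ in the arguments of the rules does not change the set of achievable processes $(S,U)$. The correspondence preserves the property that each $U_{i,h}$ is affine in the measurements for each value of $S_{1:h}$. For a fixed schedule, it preserves linearity.*

The proof also shows that a sender can compute $\hat Y_j$. Each fixed schedule gives a static team, which has a linear optimal strategy by [9], [10]; the appendix of [1] covers singular data. Hence $J^{\rm ol}$ is attained with linear control. From now on, rules are written in terms of $\hat Y$.

**Remark 1.** The assumptions of [1] imply

$$B_{i,t}\ne0,\ t<H\quad\Longrightarrow\quad I_{i,t}\subseteq C_{t+1}. \tag{1}$$

Indeed, they require such an action to enter another agent's next observation, and data pass between agents only through the common information. Under (1), every past action that moves the state is known to all, and [1] never records the other actions. Broadcasting $Y_j$ is then equivalent to broadcasting $\hat Y_j$, so our model contains the problems solved in [1]. The two kinds of broadcast also coincide in all our examples.

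## III. A Correlation Parameter and the Failure of Open-Loop Optimality

We first measure how well the scheduler can predict the information behind earlier actions.

**Definition 1.** Step $h$ is a *disclosure step* if $h=H$, or if $I_{i,t}\subseteq C_{h+1}$ whenever $t\le h$ and $B_{i,t}\neq0$. Let $\bar h$ be the first disclosure step with $\bar h\ge h$, and let

$$F_h=C_{\bar h}\cup\bigcup_{h<t<\bar h}N_t .$$

The *scheduling correlation* of a problem $\mathcal D$ is

$$\rho(\mathcal D)=\max_{h\in[H]}\ \max_{T\subseteq N_1\cup\dots\cup N_h}\operatorname{corr}\big(\hat Y_{I_h},\hat Y_{F_h}\,\big|\,\hat Y_{C_h\cup T}\big).$$

The set $F_h$ contains all the new data on which $S_{h+1},\dots,S_{\bar h}$ can depend. A disclosure step contributes $0$ to the maximum, so (1) implies $\rho(\mathcal D)=0$. The parameter does not depend on the costs.

**Lemma 2.** *Let $\rho\in(0,1)$, let $q\ge1$ be an integer, and let $\varepsilon>0$. There is a problem $\mathcal D$ with $H=2$, in which no measurement depends on any control, such that $\rho(\mathcal D)=\rho$, $J^{\rm ol}>0$, and*

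$$J^{\rm ol}\ge\big(q\rho^{2(q-1)}-\varepsilon\big)J^{\rm cl}.$$

In the construction, one agent acts first. Many receivers must then track different functions of her action and observation, and the channel can serve all of them but one. She plays a polynomial of degree $q$. The scheduler uses a public signal to find a receiver whose target is nearly zero, and omits that receiver.

Taking $q=2$ shows that open-loop optimality can fail as soon as $\rho>1/\sqrt2$.

## IV. The Largest Gain from Closed-Loop Communication

We now show that Lemma 2 cannot be improved. The proof converts a closed-loop strategy into a random open-loop one, whose gains are the scheduler's estimates of the slopes of the original control laws.

Write all primitive variables as linear functions of a standard Gaussian vector $\xi$, so that $\hat Y=\mathcal E\xi$. Stacking the vectors $(Q_h^1)^{1/2}X_h$ and $(Q_h^2)^{1/2}U_h$ expresses the control cost as

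$$\mathbb E|\mathcal A\xi+\mathcal BU|^2,\qquad \mathcal B=[\mathcal B_1\ \cdots\ \mathcal B_H].$$

We use the following objects.

- $\mathcal W_h$ is the range of $[\mathcal B_h\ \cdots\ \mathcal B_H]$, and $\mathcal W_{H+1}=\{0\}$.
- $\Pi_h$ and $\Pi_0$ are the orthogonal projectors onto $\mathcal W_h\cap\mathcal W_{h+1}^\perp$ and $\mathcal W_1^\perp$, and $c_0=|\Pi_0\mathcal A|^2$.
- $\mathcal B^h$ keeps the blocks $\mathcal B_t$ with $t\le h\le\bar t$ and sets the others to zero.
- $\mathcal C_h=\sigma(S_{1:h},\hat Y_{C_h\cup S_{\le h}})$ is the common information after the broadcast at step $h$.
- For a fixed schedule $s$, $\Lambda_{h,s}=\operatorname{Cov}(\xi\mid\hat Y_{C_h\cup s_{\le h}})$. This is an orthogonal projector.

A gain matrix $K$ from $\hat Y$ to $U$ is *compatible* with $s$ if its block row $(i,h)$ uses only measurements in $I_{i,h}\cup s_{\le h}$. For any $K$, define

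$$v_h(s,K)=\big|\Pi_h(\mathcal A+\mathcal B^hK\mathcal E)\Lambda_{h,s}\big|^2 .$$

**Lemma 3.** *(a) Every closed-loop strategy has control cost at least*

$$c_0+\sum_{h=1}^H\mathbb E\operatorname{tr}\operatorname{Cov}\big(\Pi_h(\mathcal A\xi+\mathcal B^hU)\mid\mathcal C_h\big).$$

*(b) If $K$ is compatible with $s$, some linear strategy with schedule $s$ has control cost $c_0+\sum_hv_h(s,K)$.*

The two expressions are compared through an inequality from the standard Hermite calculus [13]. We use the convention $0^0=1$.

**Lemma 4.** *Let $z$ be standard Gaussian, and let $P,P'$ be orthogonal projectors with $\|P'P\|\le\rho<1$. If a vector-valued $g$ is the sum of an affine function of $z$ and a polynomial in $Pz$, then*

$$\mathbb E\big|\mathbb E[\nabla g(z)\mid P'z]\big|^2\le\Gamma(\rho)\operatorname{tr}\operatorname{Cov}(g(z)).$$

**Theorem 1.** *Consider the problems of §II under Assumption 1, and let $\rho\in[0,1)$.*

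*(a) If $\rho(\mathcal D)\le\rho$, then $J^{\rm ol}\le\Gamma(\rho)\,J^{\rm cl}$.*

*(b) No smaller constant is valid in (a), even for $H=2$. In particular, $J^{\rm ol}=J^{\rm cl}$ for all problems with $\rho(\mathcal D)\le\rho$ if and only if $\rho\le1/\sqrt2$.*

*(c) Whatever the value of $\rho(\mathcal D)$, a closed-loop strategy in which each $U_{i,h}$ is affine for each value of $S_{1:h}$ costs at least $J^{\rm ol}$.*

By (c), closed-loop scheduling is useless with affine control laws. By [10], nonlinear control is useless with an open-loop schedule. Yet the two together can reduce the cost by a factor approaching $\Gamma(\rho)$, which is asymptotic to $1/\big(e(1-\rho^2)\big)$ as $\rho\to1$.

**Corollary 1.** *(a) Under (1), and hence under the assumptions of [1], an open-loop schedule with linear control is optimal among all closed-loop strategies.*

*(b) Consider $\tau$-step delayed sharing, where $I_{i,h}$ consists of agent $i$'s measurements up to step $h$ and everyone's up to step $h-\tau$. If $\tau=1$, then $J^{\rm ol}=J^{\rm cl}$. For each $\tau\ge2$, the ratio $J^{\rm ol}/J^{\rm cl}$ is unbounded over PN problems.*

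The threshold also gives a signal-to-noise test. It applies, for instance, to PN problems with periodic baseline sharing or with none.

**Corollary 2.** *Suppose that the noises $w_j$ are independent and that each $N_h$ contains only measurements of step $h$. Suppose also that, at every non-disclosure step $h$, the set $C_{h+1}\setminus C_h$ contains only measurements of step $h+1$, and*

$$\operatorname{Cov}\big(\hat Y_{I_h\setminus C_h}-w_{I_h\setminus C_h}\,\big|\,\hat Y_{C_h}\big)\preceq\gamma\operatorname{Cov}\big(w_{I_h\setminus C_h}\big).$$

*Then $\rho(\mathcal D)^2\le\gamma/(1+\gamma)$. In particular, $J^{\rm ol}=J^{\rm cl}$ if $\gamma\le1$.*

## V. Extension to Bandwidth-Constrained JCCO with Arbitrary Correlation

Theorem 1(a) gives no bound when $\rho(\mathcal D)=1$, which is typical of multi-step delays. It also leaves exponentially many schedules to be searched. Both difficulties can be overcome when the bandwidth exceeds the signal dimension.

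**Assumption 2.** Every $j\in N_h$ is scalar, with $t(j)=h$ and $j\notin C_h$. Its noise $w_j$ has variance $\sigma_j^2>0$ and is independent of the initial state and all other noises. The cost $\mathcal K(S)$ is $0$ if every $S_h$ has at most $k$ elements, and $\infty$ otherwise, where $k\ge1$.

Let $N=\bigcup_hN_h$. Put $\mu_j=\hat Y_j-w_j$ for $j\in N$, and $\mu_j=\hat Y_j$ otherwise. The *signal dimension* is

$$d=\max_h\operatorname{rank}\operatorname{Cov}(\mu_{N_h}).$$

It is at most the state dimension. We write $J^{\rm ol}(k)$ and $J^{\rm cl}(k)$ to display the bandwidth.

For $\lambda\in[0,1]^N$, define

$$\Phi(\lambda)=\min_{L,G}\ \mathbb E\Big|\mathcal A\xi+\mathcal B\sum_j(L_j+G_j)\mu_j\Big|^2+\sum_{j\in N}\sigma_j^2\Big(\frac{|\mathcal BL_j|^2}{1-\lambda_j}+\frac{|\mathcal BG_j|^2}{\lambda_j}\Big). \tag{2}$$

Here $L_j$ is supported on the decisions $(i,h)$ with $j\in I_{i,h}$. The gain $G_j$ is zero for $j\notin N$, and is otherwise supported on the decisions with $h\ge t(j)$. If a denominator vanishes, the corresponding gain is constrained to be zero and the fraction is dropped.

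The objective is jointly convex in $(\lambda,L,G)$, so $\Phi$ is convex. It is a team analogue of the sensor-selection relaxation [14]. The next lemma shows that it also bounds nonlinear closed-loop strategies.

**Lemma 5.** *Under Assumptions 1 and 2, every closed-loop strategy has control cost at least $\Phi(\lambda)$, where $\lambda_j=\mathbb P(j\in S_{t(j)})$.*

**Lemma 6.** *Under Assumptions 1 and 2, let $\lambda\in[0,1)^N$ and let $m$ be a positive integer with*

$$\sum_{j\in N_h}\lambda_j+\max_{j\in N_h}\lambda_j\le m-d\qquad\text{whenever }N_h\ne\emptyset.$$

*Then some open-loop linear strategy with bandwidth $m$ costs at most $\Phi(\lambda)$. For rational data and rational $\lambda$, it can be computed in polynomial time.*

Lemma 6 uses volume sampling, following its use for rounding in single-agent experimental design [15], [16]. In that setting, the ratio $k/(k-d+1)$ is known when repeated measurements are allowed [15], [17]. The calculation draws on column subset selection [18], [19], [20] and on bounds for the mode of a sum of independent Bernoulli variables [21].

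**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) If $k>d$, then*

$$J^{\rm ol}(k)\le\frac{k+1}{k-d}\,J^{\rm cl}(k).$$

*For rational data, an open-loop linear strategy meeting this bound up to an additive $\varepsilon>0$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(b) For every $k$, $J^{\rm ol}(k+d+1)\le J^{\rm cl}(k)$.*

*(c) Over problems with signal dimension at most $d$, the supremum of $J^{\rm ol}(k)/J^{\rm cl}(k)$ is at least $k/(k-d+1)$ if $k\ge d\ge1$, and is infinite if $k<d$.*

The example for (c) borrows the quantizing first controller of [11], [12]. The scheduler requests a measurement only when the public signal is close to a cell boundary.

## VI. Numerical Example

The table lists some values of the sharp constant.

| $\rho^2$ | $\le 0.5$ | $0.6$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| A maximizing degree $q$ | 1 | 2 | 3 | 9 | 99 |
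| $\Gamma(\rho)$ | 1 | 1.2 | 1.69 | 3.87 | 36.97 |

For a concrete instance, take the construction of Appendix B with $\rho^2=3/4$, $q=2$, $p=1000$ and $a=80$. The inequality $(x-1)^2\le(x^2-1)^2$ for $x\ge0$ gives $\epsilon_p\le 2/p+1/(3p)$. With a sufficiently fine net and sufficiently large $\sigma$, Equations (3) and (4) give $J^{\rm cl}\le1427$ and $J^{\rm ol}\ge1902$. A quadratic control law thus already gains a factor of at least $1.33$.

## VII. Concluding Remarks

We found the largest possible gain from common-information scheduling in PN LQG teams with control-free broadcasts, as a function of one canonical correlation. The classical optimality of offline schedules extends to such teams exactly up to the correlation $1/\sqrt2$. Under Assumption 2, the gain is also small when the bandwidth is large compared with the signal dimension.

Several questions remain. The extremal examples for Theorem 1 use many agents and high dimensions, and smaller constants may hold for teams of fixed size. Theorem 2 gives no upper bound on the ratio at $k=d$. Our results do not cover schedules triggered by private information, or raw broadcasts that destroy partial nestedness.

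## A. Deferred Details of §II

### Proof of Lemma 1

We argue by induction on $h$. Suppose that every earlier $U_{l,t}$ has been expressed in two ways: as a function of the broadcast record and $Y_{I_{l,t}}$, and as a function of the record and $\hat Y_{I_{l,t}}$.

Let $T$ be $C_h$ or one of the sets $I_{i,h}$. For $j\in T$, the difference $Y_j-\hat Y_j$ is a linear combination of the earlier actions entering $Y_j$. By Assumption 1, each such action has $I_{l,t}\subseteq T$. For $T=C_h$, this follows by applying the assumption to every agent.

Hence $Y_T$ and $\hat Y_T$ determine each other, given the record up to step $h-1$. The rules for $S_h$ and $U_{i,h}$ can therefore be rewritten in either direction. If the earlier laws are affine, or linear, for each schedule prefix, then so are these substitutions. ∎

## B. Deferred Details of §III

### Proof of Lemma 2

**Part 1: the problem.** Let $\delta^2=1-\rho^2$, and let $y=(y_1,\dots,y_q)$ be standard Gaussian with blocks $y_l\in\mathbb R^p$, $p\ge2$. Let $c=\rho y+\delta z'$, with $z'$ an independent standard Gaussian vector. Then $y=\rho c+\delta z$, where $z$ is standard Gaussian and independent of $c$.

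For a tuple $u=(u_1,\dots,u_q)$ of unit vectors in $\mathbb R^p$, define linear maps $P_u$ on $\mathbb R^{qp}$ and $R_u:(\mathbb R^p)^{\otimes q}\to\mathbb R^{qp}$ by

$$(P_ux)_l=(I-u_lu_l^\top)x_l,\qquad \big(R_u(x_1\otimes\dots\otimes x_q)\big)_l=\Big(\prod_{l'\ne l}u_{l'}^\top x_{l'}\Big)(I-u_lu_l^\top)x_l .$$

Up to an isometry, block $l$ of $R_u$ is the orthogonal projection onto $u_1\otimes\dots\otimes u_l^\perp\otimes\dots\otimes u_q$. These subspaces are mutually orthogonal, so $\|R_u\|\le1$. Also, $|P_u|^2=q(p-1)$.

Fix a finite net $\mathcal V$ of such tuples, numbers $a,\sigma>0$, and further independent standard Gaussian vectors $\zeta_u\in\mathbb R^{qp}$, $u\in\mathcal V$. The team consists of a sender and one receiver for each $u\in\mathcal V$.

- At step 1, the sender measures $y$ and chooses $U_0\in(\mathbb R^p)^{\otimes q}$. Nothing is eligible for broadcast.
- At step 2, the baseline makes $c$ common. The sender measures the vectors $y+\sigma\zeta_u$, which are the eligible measurements. Receiver $u$ measures $\zeta_u$ and, after the broadcast, chooses $U_u\in\mathbb R^{qp}$.
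- Communication is free if at least one eligible measurement is omitted, and is forbidden otherwise.

The control cost is

$$|U_0|^2+a\sum_{u\in\mathcal V}\big|U_u-(R_uU_0-P_uy)\big|^2 .$$

This is a problem of §II. Let $X_1$ hold $y$ and the $\zeta_u$, let $X_2$ also hold $U_0$, and let $X_3$ hold the tracking errors, padding with zeros as needed. No measurement depends on a control. Step 1 is not a disclosure step, and $\rho(\mathcal D)=\operatorname{corr}(y,c)=\rho$.

**Part 2: a closed-loop strategy.** Let

$$U_0=(\rho\sqrt p)^{1-q}\,y_1\otimes\dots\otimes y_q,\qquad\text{so that}\qquad\mathbb E|U_0|^2=p\rho^{-2(q-1)}.$$

The scheduler omits only the measurement whose index $u$ is nearest to $u^*=(c_l/|c_l|)_{l\in[q]}$. Every other receiver recovers $y$ and tracks her target exactly. The omitted receiver plays $0$.

Put

$$\alpha_l=\frac{u_l^{*\top}y_l}{\rho\sqrt p}=\frac{|c_l|}{\sqrt p}+\frac{\delta\,u_l^{*\top}z_l}{\rho\sqrt p}.$$

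These variables are i.i.d. and tend to $1$ in $L^2$ as $p\to\infty$. Hence $\epsilon_p:=\mathbb E(\alpha_1\cdots\alpha_{q-1}-1)^2\to0$.

Block $l$ of $R_{u^*}U_0-P_{u^*}y$ equals

$$\Big(\prod_{l'\ne l}\alpha_{l'}-1\Big)\,\delta\,(I-u_l^*u_l^{*\top})z_l .$$

The scalar factor is independent of $(c_l,z_l)$, so this block has mean square $\epsilon_p\delta^2(p-1)$.

The maps $R_u$ and $P_u$ are bounded and continuous in $u$. By dominated convergence, as the mesh of $\mathcal V$ tends to zero, the cost of the strategy tends to

$$p\rho^{-2(q-1)}+a\delta^2q(p-1)\epsilon_p . \tag{3}$$

Its cost does not depend on $\sigma$.

**Part 3: open-loop strategies.** A feasible fixed schedule omits the measurement of some receiver $u$. By Lemma 1 and the discussion after it, we may take $U_0=Ky$.

Even if this receiver obtains all the other eligible measurements, her conditional covariance of $y$ is $\delta_\sigma^2I$, where

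$$\delta_\sigma^{-2}=\delta^{-2}+(\#\mathcal V-1)/\sigma^2 .$$

The cost is therefore at least $|K|^2+a\delta_\sigma^2|R_uK-P_u|^2$. Since $\|R_u\|\le1$, we have $|K|+|R_uK-P_u|\ge|P_u|$. The Cauchy–Schwarz inequality gives

$$J^{\rm ol}\ge q(p-1)\,\frac{a\delta_\sigma^2}{1+a\delta_\sigma^2}. \tag{4}$$

Choose $a$ large, then $p$ large, then $\mathcal V$ fine, and finally $\sigma$ large. The ratio of (4) to the cost in Part 2 is then arbitrarily close to $q\rho^{2(q-1)}$. ∎

## C. Deferred Details of §IV

### Proof of Lemma 3

The projectors $\Pi_0,\dots,\Pi_H$ are mutually orthogonal and sum to the identity, and $\Pi_0\mathcal B=0$. Thus the control cost is

$$c_0+\sum_{h=1}^H\mathbb E|\Pi_h(\mathcal A\xi+\mathcal BU)|^2 . \tag{5}$$

We claim that $\Pi_h(\mathcal B-\mathcal B^h)U$ is $\mathcal C_h$-measurable. A decision $(i,t)$ dropped from $\mathcal B^h$ is of one of three kinds.

- If $t>h$, its columns lie in $\mathcal W_{h+1}$, which $\Pi_h$ annihilates.
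- If $\bar t<h$ and $B_{i,t}\ne0$, then $I_{i,t}\subseteq C_{\bar t+1}\subseteq C_h$. So $U_{i,t}$ is $\mathcal C_h$-measurable.
- If $\bar t<h$ and $B_{i,t}=0$, its columns are supported on the coordinates of $(Q_t^2)^{1/2}U_t$. All vectors in $\mathcal W_h$ vanish there, so $\Pi_h$ annihilates these columns.

This proves the claim. Part (a) follows by bounding each second moment in (5) below by the expected trace of the conditional covariance.

For (b), set $U_h=K_h\hat Y+U_h'$, where $K_h$ is the block of $K$ for step $h$ and $U_h'$ is linear in $\hat Y_{C_h\cup s_{\le h}}$. The $h$-th term of (5) involves only $U_1,\dots,U_h$, and $\Pi_h\mathcal B_h$ has the same range as $\Pi_h$. We can therefore choose $U_1',\dots,U_H'$ successively so that

$$\mathbb E[\Pi_h(\mathcal A\xi+\mathcal BU)\mid\mathcal C_h]=0\qquad\text{for every }h.$$

The $h$-th term of (5) is then the trace of the conditional covariance. The $\mathcal C_h$-measurable vectors $U_1',\dots,U_h'$ and $\Pi_h(\mathcal B-\mathcal B^h)U$ do not affect that covariance. The term thus equals $v_h(s,K)$. ∎

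### Proof of Lemma 4

It suffices to treat scalar $g$. Define the symmetric Hermite tensors by

$$e^{x^\top z-|x|^2/2}=\sum_{q\ge0}\langle x^{\otimes q},\mathrm{He}_q(z)\rangle/q! .$$

The generating function gives the following facts for a symmetric $q$-tensor $f$.

- Hermite tensors of different degrees are orthogonal, and $\mathbb E\langle f,\mathrm{He}_q\rangle^2=q!\,|f|^2$.
- The gradient of $\langle f,\mathrm{He}_q\rangle$ is $q$ times the contraction of $f$ with $\mathrm{He}_{q-1}$.
- For any orthogonal projector $P'$, $\mathbb E[\mathrm{He}_q(z)\mid P'z]=P'^{\otimes q}\mathrm{He}_q(z)$.

Expand $g=\sum_q\langle f_q,\mathrm{He}_q\rangle$. By the hypothesis and the third fact, $f_q=P^{\otimes q}f_q$ for $q\ge2$. Therefore

$$\mathbb E\big|\mathbb E[\nabla g\mid P'z]\big|^2=\sum_{q\ge1}q^2(q-1)!\,\big|(P'^{\otimes(q-1)}\otimes I)f_q\big|^2\le\sum_{q\ge1}q\rho^{2(q-1)}\,q!\,|f_q|^2 .$$

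Since $\operatorname{Var}g=\sum_{q\ge1}q!\,|f_q|^2$, the result follows. ∎

### Proof of Theorem 1

Fix a closed-loop strategy with finite cost $J$. By induction on $h$, for every fixed prefix $s_{1:h}$,

$$\text{the event }\{S_{1:h}=s_{1:h}\}\text{ is determined by }\hat Y_{C_h\cup s_{\le h}}. \tag{6}$$

**Part 1: reduction to polynomials.** By (6), $\mathbf 1\{S_{1:h}=s_{1:h}\}\,U_{i,h}$ is a square-integrable function of the Gaussian vector $\hat Y_{I_{i,h}\cup s_{\le h}}$. Approximate it in $L^2$ by a polynomial $f_{i,h}^{s_{1:h}}$ of that vector, and use this polynomial as the control law on the event.

The scheduling rules are written in terms of $\hat Y$, so $S$ is unchanged. There are finitely many prefixes, and the control cost is continuous in $U\in L^2$. It thus suffices to prove $J^{\rm ol}\le\Gamma(\rho)J$ when $U_{i,h}=f_{i,h}^{S_{1:h}}(\hat Y)$.

Let $D$ be the random gain matrix whose block row $(i,h)$ is the Jacobian of the polynomial $f_{i,h}^{S_{1:h}}$ at $\hat Y$. It is square-integrable and compatible with $S$.

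**Part 2: a random open-loop strategy.** Let

$$\mathcal F_t=\sigma\big(S_{1:t-1},\hat Y_{C_t\cup S_{\le t-1}}\big)$$

be the scheduler's information at step $t$. It determines $S_{1:t}$. Define a random gain matrix $K$ by its block rows

$$K_{i,t}=\mathbb E[D_{i,t}\mid\mathcal F_{\bar t}].$$

Since $S_{1:t}$ is $\mathcal F_{\bar t}$-measurable, $K$ is compatible with $S$ almost surely. Applying Lemma 3(b) to each realization of $(S,K)$ and averaging gives

$$J^{\rm ol}\le\mathbb E\mathcal K(S)+c_0+\sum_h\mathbb E\,v_h(S,K). \tag{7}$$

**Part 3: comparison at one step.** Fix $h$, and let $\mathcal G_h=\sigma(\mathcal C_h,\hat Y_{F_h})$. Then $\mathcal F_{\bar h}\subseteq\mathcal G_h$. If $\bar h=h$, this holds because $\mathcal F_h\subseteq\mathcal C_h$. If $\bar h>h$, the schedule and the broadcasts up to step $\bar h-1$ can be computed recursively from $\mathcal C_h$ and $\hat Y_{F_h}$, and $C_{\bar h}\subseteq F_h$.

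The function $v_h(s,\cdot)$ is convex, and involves only block rows $(i,t)$ with $\bar t=\bar h$. It depends on $s$ only through $s_{1:h}$, and $S_{1:h}$ is $\mathcal F_{\bar h}$-measurable. Conditional Jensen's inequality yields

$$\mathbb E\,v_h(S,K)\le\mathbb E\,v_h\big(S,\mathbb E[D\mid\mathcal G_h]\big). \tag{8}$$

Now work on the event $\{S_{1:h}=s_{1:h}\}$, and write $\Lambda=\Lambda_{h,s}$. By (6), conditioning on $\mathcal C_h$ fixes $(I-\Lambda)\xi$ and leaves $z=\Lambda\xi$ standard Gaussian on the range of $\Lambda$.

Let $P$ and $P'$ be the orthogonal projectors onto the row spaces of $\mathcal E_{I_h}\Lambda$ and $\mathcal E_{F_h}\Lambda$. Then

$$\|P'P\|=\operatorname{corr}\big(\hat Y_{I_h},\hat Y_{F_h}\mid\hat Y_{C_h\cup s_{\le h}}\big)\le\rho .$$

Conditioning further on $\mathcal G_h$ amounts to conditioning on $P'z$.

Given $\mathcal C_h$, the vector $g=\Pi_h(\mathcal A\xi+\mathcal B^hU)$ is an affine function of $z$ plus a polynomial in $Pz$. By the chain rule, its Jacobian is $\Pi_h(\mathcal A+\mathcal B^hD\mathcal E)\Lambda$. Lemma 4 therefore gives

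$$\mathbb E\big[v_h\big(S,\mathbb E[D\mid\mathcal G_h]\big)\,\big|\,\mathcal C_h\big]\le\Gamma(\rho)\operatorname{tr}\operatorname{Cov}(g\mid\mathcal C_h). \tag{9}$$

**Part 4: conclusion.** Combine (7)–(9) with Lemma 3(a). Since $\Gamma(\rho)\ge1$, we obtain $J^{\rm ol}\le\Gamma(\rho)J$, which proves (a).

For $\rho>0$, Lemma 2 with a maximizing $q$ shows that the constant cannot be lowered. For $\rho=0$ the constant is $1$, which cannot be lowered because $J^{\rm cl}\le J^{\rm ol}$. If $\rho^2\le1/2$, then $q\rho^{2(q-1)}\le q2^{1-q}\le1$ for all $q$. If $\rho^2>1/2$, then $\Gamma(\rho)\ge2\rho^2>1$. This proves (b).

Under the hypothesis of (c), Part 1 is unnecessary and $g$ is affine given $\mathcal C_h$. Its Jacobian is then constant, so (9) holds with equality and with $1$ in place of $\Gamma(\rho)$, whatever $P$ and $P'$ are. This proves (c). ∎

### Proof of Corollary 1

Under (1), every step is a disclosure step. Hence $\rho(\mathcal D)=0$, and Theorem 1 gives (a). One-step delayed sharing satisfies both (1) and Assumption 1.

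For $\tau\ge2$, use the problem of Appendix B with $H=\tau+1$ and the following timing. A receiver measures $c$ at step 1. The sender measures $y$ and acts at step 2, and the state stores her action. The remaining measurements, the only broadcast, and the receivers' actions occur at step $\tau+1$.

Under $\tau$-step delayed sharing, the sender does not know $c$ when she acts. At step $\tau+1$, $c$ is common and $y$ has not been shared. So (3) and (4) are unchanged. Since $\Gamma(\rho)\to\infty$ as $\rho\to1$, the ratio is unbounded. ∎

### Proof of Corollary 2

Fix a non-disclosure step $h$ and a set $T$ as in Definition 1. Let $T'=I_h\setminus(C_h\cup T)$. Every measurement in $F_h\setminus C_h$ is taken after step $h$. Hence $w_{T'}$ is independent of $(\hat Y_{T'}-w_{T'},\hat Y_{C_h\cup T},\hat Y_{F_h})$.

Condition on $\hat Y_{C_h\cup T}$. Up to a constant, a linear functional of $\hat Y_{I_h}$ has the form

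$$x^\top(\hat Y_{T'}-w_{T'})+x^\top w_{T'} .$$

Let $V_1$ and $V_2$ be the conditional variances of the two terms. Further conditioning can only reduce a Gaussian covariance, so $V_1\le\gamma V_2$.

Only the first term is correlated with $\hat Y_{F_h}$. By the Cauchy–Schwarz inequality, the squared correlation is at most $V_1/(V_1+V_2)\le\gamma/(1+\gamma)$. The last assertion follows from Theorem 1. ∎

## D. Deferred Details of §V

### Proof of Lemma 5

Let $\xi^\circ$ collect all primitive variables other than $(w_j)_{j\in N}$. Both $\mathcal A\xi$ and the $\mu_j$ are linear in $\xi^\circ$. Put $b_j=\mathbf 1\{j\in S_{t(j)}\}$.

The sets $S_1,\dots,S_{t(j)}$ do not depend on $w_j$. Thus $w_j$ is independent of $(\xi^\circ,b_j)$, and also of $(\xi^\circ,b_j,b_l,w_l)$ for every other $l\in N$ with $t(l)\le t(j)$. Consequently, the variables

$$b_jw_j,\qquad(1-b_j)w_j\qquad(j\in N) \tag{10}$$

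are mutually orthogonal in $L^2$ and orthogonal to $\xi^\circ$. Their second moments are $\lambda_j\sigma_j^2$ and $(1-\lambda_j)\sigma_j^2$.

Each $U_{i,h}$ is a function of the measurements in $I_{i,h}\cup N_1\cup\dots\cup N_h$. Regress it linearly on them, and write $U=\sum_jK_j\hat Y_j+R$. The residual $R_{i,h}$ is a function of its regressors and is orthogonal to them. The conditional mean of $\xi$ given those regressors is linear, so $\mathbb E[R\xi^\top]=0$.

It follows that the projection of $U$ on the linear span of $\xi^\circ$ is $\sum_jK_j\mu_j$, and that $\mathbb E[w_jU]=\sigma_j^2K_j$ for $j\in N$.

Set $L_j=K_j$ for $j\notin N$. For $j\in N$, set

$$G_j=\sigma_j^{-2}\,\mathbb E[b_jw_jU],\qquad L_j=\sigma_j^{-2}\,\mathbb E[(1-b_j)w_jU],$$

so that $L_j+G_j=K_j$. These gains are feasible in (2):

- If $h<t(j)$, then $b_jU_{i,h}$ does not depend on $w_j$. So that row of $G_j$ is zero.
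- If $j\notin I_{i,h}$ and $b_j=0$, neither agent $i$ nor the scheduler reads $\hat Y_j$ up to step $h$. So $(1-b_j)U_{i,h}$ does not depend on $w_j$, and that row of $L_j$ is zero.
- If $\lambda_j=0$ then $G_j=0$, and if $\lambda_j=1$ then $L_j=0$.

Project $\mathcal A\xi+\mathcal BU$ orthogonally on the span of $\xi^\circ$ and the variables (10). The squared norm of the projection is exactly the objective in (2) at $(L,G)$. Bessel's inequality completes the proof. ∎

### Proof of Lemma 6

**Part 1: noisy broadcasts.** Consider an auxiliary team in which, whenever $\lambda_j>0$, everyone receives $Z_j=\hat Y_j+\nu_j$ at step $t(j)$. The $\nu_j$ are new independent centered Gaussian noises with variances $\sigma_j^2(1-\lambda_j)/\lambda_j$.

An agent who knows $\hat Y_j$ can also compute $Z_j'=(\hat Y_j-\lambda_jZ_j)/(1-\lambda_j)$. The errors $Z_j-\mu_j$ and $Z_j'-\mu_j$ are uncorrelated, with variances $\sigma_j^2/\lambda_j$ and $\sigma_j^2/(1-\lambda_j)$. For all other measurements, put $Z_j'=\hat Y_j$ and $Z_j=0$.

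For a minimizer $(L,G)$ of (2), the strategy $U=\sum_j(L_jZ_j'+G_jZ_j)$ is feasible for this team and costs $\Phi(\lambda)$.

**Part 2: replacing one step.** We replace the noisy broadcasts by exact ones, one step at a time, without increasing the optimal linear cost.

At step $h$, number the indices $j\in N_h$ with $\lambda_j>0$ as $1,\dots,p$. Let $Z=(Z_1,\dots,Z_p)$, $\Sigma=\operatorname{Cov}(\hat Y_{[p]})$ and $\Xi=\operatorname{Cov}(\nu_{[p]})$. Take an optimal linear strategy for the current team, and let $U'$ be what remains after deleting its terms in $Z$. Put

$$x=\mathcal A\xi+\mathcal BU',\qquad\Omega=\operatorname{Cov}(\hat Y_{[p]},\Pi x)\operatorname{Cov}(\Pi x,\hat Y_{[p]}),$$

where $\Pi$ is the orthogonal projector onto $\mathcal W_h$.

By linear regression, adding the best linear function of $Z$ to the controls at steps $h,\dots,H$ lowers the cost $\mathbb E|x|^2$ by $\operatorname{tr}\big(\Omega(\Sigma+\Xi)^{-1}\big)$. Here we use that $\nu_{[p]}$ is independent of $x$. Using $\hat Y_T$ instead lowers it by $\operatorname{tr}(\Omega_{TT}\Sigma_{TT}^{-1})$. It therefore suffices to find $T\subseteq[p]$ with at most $m$ elements such that

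$$\operatorname{tr}(\Omega_{TT}\Sigma_{TT}^{-1})\ge\operatorname{tr}\big(\Omega(\Sigma+\Xi)^{-1}\big). \tag{11}$$

**Part 3: existence of $T$.** If $p\le m$, take $T=[p]$. Otherwise, rescale the coordinates so that $\Xi=I$, which leaves (11) unchanged. Then $\Sigma$ is the sum of a positive semidefinite matrix of rank at most $d$ and $\operatorname{diag}(o)$, where $o_j=\lambda_j/(1-\lambda_j)$.

Let $\ell_1\ge\dots\ge\ell_p>0$ be the eigenvalues of $\Sigma$, and let $\omega_i\ge0$ be the diagonal entries of $\Omega$ in a corresponding orthonormal eigenbasis. Write $e_m$ for the elementary symmetric polynomial, $r_m=e_m/e_{m-1}$, and $\ell_{-i}$ for $\ell$ with entry $i$ removed.

Draw an $m$-element set $T$ with probability proportional to $\det\Sigma_{TT}$. The sum of the principal minors of order $m$ is invariant under orthogonal conjugation. Taking its logarithmic derivative in the direction $\Omega$ gives

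$$\mathbb E\operatorname{tr}(\Omega_{TT}\Sigma_{TT}^{-1})=\sum_i\omega_i\frac{e_{m-1}(\ell_{-i})}{e_m(\ell)}=\sum_i\frac{\omega_i}{\ell_i+r_m(\ell_{-i})}.$$

The right side of (11) is $\sum_i\omega_i/(\ell_i+1)$. So it is enough to show that $r_m(\ell_{-i})\le1$.

On nonnegative vectors, Newton's inequalities give $e_{m-1}^2\ge e_me_{m-2}$. Hence $r_m$ is nondecreasing in each variable. For $m\ge2$, it tends to $r_{m-1}$ of the other variables as one variable tends to infinity. By Weyl's inequality, $\ell_{j+d}$ is at most the $j$-th largest entry of $o$. With $q=m-d\ge1$, these facts give

$$r_m(\ell_{-i})\le r_m(\ell)\le r_q(\ell_{d+1},\dots,\ell_p)\le r_q(o).$$

Append $o_0=\max_jo_j$ to $o$, and call the result $o^+$. By Euler's identity and the hypothesis on $\lambda$,

$$\sum_{j=0}^p\frac{o_j}{o_j+r_q(o^+_{-j})}=\sum_{j=0}^p\frac{o_j\,e_{q-1}(o^+_{-j})}{e_q(o^+)}=q\ge\sum_{j=0}^p\frac{o_j}{o_j+1}.$$

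Thus $r_q(o^+_{-j})\le1$ for some $j$. Since $o_0$ is the largest entry, monotonicity gives $r_q(o)\le r_q(o^+_{-j})\le1$. Hence some $T$ satisfies (11).

**Part 4: computation.** We use the method of conditional expectations, as in [18]. For a set $T_0$ with fewer than $m$ elements, the mean of the left side of (11) given $T\supseteq T_0$ is a convex combination of the means given $T\supseteq T_0\cup\{j\}$, $j\notin T_0$. We can thus add one index at a time without decreasing it.

In the original coordinates, this conditional mean is the logarithmic derivative at $\epsilon=0$ of the coefficient of $u^{p-m}$ in

$$\det\Big(\Xi^{-1}(\Sigma+\epsilon\Omega)+u\operatorname{diag}\big(\mathbf 1\{j\notin T_0\}\big)\Big).$$

It is computable by interpolation in polynomial time.

The optimal linear strategies and the matrices $\Omega$ come from linear systems involving $\mathcal B^\top\mathcal B$ and covariances of the measurements with each other and with $\mathcal B^\top\mathcal A\xi$. These are rational and of polynomial length. At each step, they are computed afresh from the original data, $\lambda$, and the sets already chosen. ∎

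### Proof of Theorem 2

**Part 1: upper bounds.** Let $\mathcal P$ be the polytope of all $\lambda\in[0,1]^N$ with $\sum_{j\in N_h}\lambda_j\le k$ for every $h$. Lemma 5 gives $\inf_{\mathcal P}\Phi\le J^{\rm cl}(k)$. Using the same gains in (2) shows that

$$\Phi(\theta\lambda)\le\Phi(\lambda)/\theta\qquad(0<\theta<1).$$

For (a), take $\theta=(k-d)/(k+1)$. For every $\lambda\in\mathcal P$, Lemma 6 applies to $\theta\lambda$ with $m=k$, which gives the stated inequality.

The convex function $\Phi$ lies between $0$ and the cost of the zero control. It can be evaluated exactly at rational points in polynomial time. The ellipsoid method [22, Section 4.3] therefore finds a point of $\mathcal P$ whose value is within $\theta\varepsilon$ of the infimum, in polynomial time. Lemma 6 then produces the strategy.

For (b), apply Lemma 6 to $\theta\lambda$ with $m=k+d+1$, and let $\theta\to1$.

**Part 2: the example for (c).** The case $d=1$ is trivial. For $d\ge2$, let $r=\min\{d-1,k\}$, and let $\eta\sim\mathcal N(0,I_r)$ and $\vartheta\sim\mathcal N(0,a)$ be independent.

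At step 1, agent 1 measures $\eta$ and chooses $U_1\in\mathbb R^r$. Nothing is eligible at this step. At step 2, the baseline makes $c=\eta+\delta z$ common, where $z$ is an independent standard Gaussian vector. Agent 1 also takes the following eligible measurements, with independent noises:

- one measurement of each $\eta_l$, with noise variance $\sigma^2$;
- $k$ measurements of $\vartheta$, each with noise variance $1$.

Agent 2 sees only $c$ and the broadcast, and chooses $(U_2,U_2')\in\mathbb R^r\times\mathbb R$. The cost is

$$a|U_1-\eta|^2+b|U_2-U_1|^2+(U_2'-\vartheta)^2,\qquad b=a(1+\delta^2)/\delta^2 .$$

As in Appendix B, this has a state-space form in which no measurement depends on a control. Its signal dimension is $r+1\le d$.

**Part 3: open-loop strategies.** We may assume linear control. Suppose that the measurement of $\eta_l$ is omitted. Up to terms independent of $(\eta_l,c_l)$, the $l$-th coordinates of $U_1$ and $U_2$ are $x\eta_l$ and $x'c_l$ for some scalars $x,x'$. The cost is then at least

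$$a(1-x)^2+bx^2\frac{\delta^2}{1+\delta^2}=a\big((1-x)^2+x^2\big)\ge a/2 .$$

If no such measurement is omitted, at most $k-r$ measurements of $\vartheta$ are sent. Hence, for all $\delta,\sigma>0$,

$$J^{\rm ol}(k)\ge\min\Big\{\frac a2,\ \frac1{k-r+1/a}\Big\}. \tag{12}$$

**Part 4: a closed-loop strategy.** Let $\psi$ round to the nearest multiple of $\Delta>0$, and let $U_1=\psi(\eta)$ coordinatewise. The scheduler requests the measurement of $\eta_l$ exactly when $c_l$ is within $\sqrt\delta$ of a discontinuity of $\psi$. It fills the remaining slots with measurements of $\vartheta$.

In coordinate $l$, agent 2 applies $\psi$ to the requested measurement if there is one, and to $c_l$ otherwise. She lets $U_2'$ be the average of the received measurements of $\vartheta$, or $0$ if there are none.

The first cost term is at most $ar\Delta^2/4$. For fixed $a$ and $\Delta$, the probability of any request tends to zero as $\delta\to0$. The third term therefore tends to $1/k$.

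An unrequested coordinate of $U_2-U_1$ is nonzero only if $|z_l|>\delta^{-1/2}$. Its contribution to the second term is at most

$$b\,\mathbb E\big[(\Delta+\delta|z_l|)^2\,\mathbf 1\{|z_l|>\delta^{-1/2}\}\big],$$

which tends to zero as $\delta\to0$ by the Gaussian tail bound. For fixed $\delta$, the contribution of the requested coordinates tends to zero as $\sigma\to0$, by dominated convergence.

Thus, for any $a$ and $\varepsilon>0$, choosing $\Delta$, then $\delta$, then $\sigma$ small gives $J^{\rm cl}(k)\le1/k+\varepsilon$. As $a\to\infty$, the bound (12) tends to $1/(k-d+1)$ if $k\ge d$, and to infinity if $k<d$. This proves (c). ∎
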